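# Controllable Systems That Are Topologically Equivalent but Nowhere Differentially Equivalent

Claude

*Autonomous unpublished manuscript*

**Abstract.** Topological and differential feedback equivalence agree for completely controllable linear systems. They still agree near generic points when only one of two smooth systems is linear and controllable. We show that this fails when the linear system is replaced by a bilinear one. For all $m\ge3$ and $n\ge m+5$ we give a completely controllable bilinear system with $n$ states and $m$ inputs whose global topological class contains a continuum of $C^\infty$ systems, no two of which are $C^1$ equivalent on any open set. The same splitting occurs between $C^k$ and $C^{k+1}$ for every $k$, and the examples can be taken quasi-analytic. In contrast, for $m=3$, a real-analytic system that is topologically equivalent to this bilinear system is analytically equivalent to it near generic points. We also obtain a smooth sub-Riemannian structure on $\mathbb R^8$ that is bi-Lipschitz equivalent to a Carnot group, although the two distributions are nowhere smoothly equivalent.

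## 1 Introduction

We consider the classification of controlled systems
$$\dot z=f(z,w),\qquad z\in\mathbb R^n,\quad w\in\mathbb R^m,\tag{1.1}$$
where $f$ is smooth, that is, $C^\infty$. A *trajectory* is a pair $(z(t),w(t))$ satisfying (1.1) with $w$ continuous. The following definition extends those of Li [9, Definition 1.2] to nonlinear systems and to open subsets.

**Definition 1.1.** Consider two systems of the form (1.1) and nonempty open sets $W,W'\subset\mathbb R^n\times\mathbb R^m$.

1) A *topological* (or $C^0$) *equivalence* is a homeomorphism $F:W\to W'$ of the form $F(z,w)=(H(z),G(z,w))$, with $H$ a homeomorphism, such that $F$ and $F^{-1}$ send trajectories to trajectories.

2) For $1\le k\le\infty$, it is a *$C^k$ equivalence* if $F$ is a $C^k$ diffeomorphism. A $C^1$ equivalence is also called *differential*. Analytic equivalences are defined in the same way.

3) The equivalence is *global* if $W=W'=\mathbb R^n\times\mathbb R^m$. The systems are *nowhere $C^k$ equivalent* if there is no $C^k$ equivalence for any choice of $W$ and $W'$.

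**Remark 1.1.** At singular points these notions differ for simple reasons. The systems $\dot z=w^3$ and $\dot z=w$ are topologically equivalent, and they are not differentially equivalent near $w=0$. They are, however, smoothly equivalent away from $w=0$. Our concern is whether controllability confines the difference to such thin sets.

Brunovský [4] classified completely controllable linear systems under linear feedback. Willems [12] and Li [9] gave the topological classification of linear systems. It is coarser than the linear one only on the uncontrollable part, so that topologically equivalent completely controllable linear systems are linearly equivalent.

For nonlinear systems, topological linearization was studied by Čelikovský [6] and by Baratchart and Pomet [3]. The latter proved that a smooth system which is topologically equivalent to a controllable linear system is smoothly linearizable near every point of a dense open set. They suggested studying topological equivalence to systems other than linear ones.

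These results suggest that controllability makes the topological and smooth classifications agree, at least near generic points. We disprove this. Fix $d\ge4$, and for a smooth function $g:\mathbb R^d\to\mathbb C$ consider
$$\Sigma_g:\qquad\begin{cases}\dot x_1=x_2,\ \dots,\ \dot x_{d-1}=x_d,\quad \dot x_d=u,\\ \dot s=(1+iu)\,p+g(x),\qquad \dot p=v,\end{cases}\tag{1.2}$$
where $u\in\mathbb R$ and $s,p,v\in\mathbb C$. This is a control-affine system with $d+4$ real states and three real inputs. The system $\Sigma_0$ is the Brunovský form with indices $(d,2,2)$ plus the bilinear term $iup$. Rescaling $(x,u)$ makes the coefficient of that term as small as we wish.

**Remark 1.2.** Every $\Sigma_g$ is completely controllable in any positive time. Choose a smooth $u$ that steers $x$, choose a smooth $s(t)$ with suitable values and derivatives at the two endpoints, and put $p=(\dot s-g(x))/(1+iu)$ and $v=\dot p$.

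Our main result is Theorem 4.1. It gives smooth functions $g_\sigma$, $0\le\sigma\le\infty$, with $g_\infty=0$, such that for $\sigma<\tau$

> the systems $\Sigma_{g_\sigma}$ and $\Sigma_{g_\tau}$ are globally $C^k$ equivalent if $k\le\sigma$, and nowhere $C^k$ equivalent if $k>\sigma$.

Thus the $C^0,C^1,C^2,\dots$ classifications of smooth completely controllable systems are all different, and no removal of singular points reconciles them. The same theorem shows that local $C^k$ equivalence for every finite $k$, at every point, does not imply $C^\infty$ equivalence at any point.

The functions $g_\sigma$ can be taken quasi-analytic. Theorem 5.1 shows that this is the limit for $\Sigma_0$: every real-analytic system that is topologically equivalent to $\Sigma_0$ is analytically equivalent to it near generic points.

Theorem 6.1 treats systems without drift. It should be compared with three rigidity results. Bi-Lipschitz equivalent Carnot groups are isomorphic [11], isometries of equiregular sub-Riemannian manifolds are smooth [5], and $C^1$ contact maps of rigid Carnot groups are smooth [8]. We show that a smooth equiregular structure can be bi-Lipschitz and $C^k$ equivalent to a Carnot group and yet nowhere $C^{k+1}$ equivalent to it.

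We do not decide whether such examples exist with one or two inputs, or with both systems real-analytic.

The idea of encoding a linear partial differential equation in an equivalence problem goes back to Guillemin and Sternberg [7]. They used Lewy's unsolvable equation [10] to obtain $G$-structures that are formally but not locally equivalent. An unsolvable equation would not give us a topological equivalence. We need an equation with smooth right-hand side that has a global solution of prescribed regularity and no better solution on any open set. Proposition 2.1 provides it. Its proof uses the Fourier–Bros–Iagolnitzer (FBI) transform and a deformation argument of the kind used for tube and CR structures in [1, 2].

Section 2 contains preliminaries, and Section 3 relates equivalence to the linear equation. Sections 4, 5 and 6 deal with smooth, real-analytic and driftless systems respectively. Proposition 2.1 is proved in Section 7.

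## 2 Some preliminaries

For real $r\ge0$, $C^r$ denotes the local Hölder class, with the usual meaning when $r$ is an integer or $\infty$. Vector fields act on continuous functions in the sense of distributions.

### 2.1 Derivatives along vector fields

We use the following standard facts.

**Lemma 2.1.** Let $\phi$ be a continuous function, and let $X,X_1,\dots,X_q$ be smooth real vector fields.

1) If the derivative of $\phi$ along the integral curves of $X$ exists and is a continuous function, then it equals the distribution $X\phi$.

2) If the distributions $X_j\phi$ are continuous, and $\dot z=\sum c_j(t)X_j(z)$ with $c_j$ continuous, then $\frac{d}{dt}\phi(z)=\sum c_j(t)(X_j\phi)(z)$.

*Proof.* For 1), write the increment of $\phi$ along the flow as an integral and differentiate at time zero in the sense of distributions. For 2), apply the chain rule to mollifications $\phi_\varepsilon$. By Friedrichs' lemma, $\phi_\varepsilon\to\phi$ and $X_j\phi_\varepsilon\to X_j\phi$ locally uniformly. ∎

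### 2.2 A complex vector field

Let $V(x)=Ax+a$ be a real affine vector field on $\mathbb R^d$, and let $B$ be a constant unit vector field. Assume that
$$B,\ AB,\ A^2B,\ V(x)\ \text{ are linearly independent for a dense set of }x.\tag{2.1}$$
Put
$$Z=[B,V]=AB,\qquad L=V+iB .$$
In Sections 3–5 we take
$$V=x_2\partial_1+\dots+x_d\partial_{d-1},\qquad B=\partial_d .$$
Since $d\ge4$, the four vectors in (2.1) are then independent wherever $x_2\neq0$.

**Definition 2.1.** A function $\psi$ on an open set $U$ is *of order $r$* if $\psi$, $B\psi$, $B^2\psi$ and $Z\psi$ belong to $C^r(U)$.

Put $\omega=-iB\psi$. For smooth $g$, the equation $L\psi=g$ becomes
$$V\psi=\omega+g,\qquad B\psi=i\omega.\tag{2.2}$$
It implies
$$Z\psi=Bg+B\omega-iV\omega.\tag{2.3}$$
Hence a solution is of order $r$ if and only if $\psi,\omega,B\omega,V\omega\in C^r$.

Fix positive numbers $M_0,M_1,\dots$ such that
$$(M_N/N!)^{1/N}\to\infty.\tag{2.4}$$
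Fix also open balls $U_1,U_2,\dots$ such that every nonempty open subset of $\mathbb R^d$ contains one of them.

**Proposition 2.1.** Assume (2.1) and (2.4). To every sequence $\boldsymbol\sigma=(\sigma_l)_{l\ge1}$ in $[0,\infty]$ one can assign functions $\psi_{\boldsymbol\sigma}$ and $g_{\boldsymbol\sigma}$ on $\mathbb R^d$, with $L\psi_{\boldsymbol\sigma}=g_{\boldsymbol\sigma}$, so that the following hold.

1) The function $g_{\boldsymbol\sigma}$ is smooth, and $\sup|\partial^\alpha g_{\boldsymbol\sigma}|\le M_{|\alpha|}$ for all $\alpha$. It vanishes if all $\sigma_l=\infty$.

2) If $r$ is finite and $0\le r\le\sigma_l$ for all $l$, then $\psi_{\boldsymbol\sigma}\in C^{r+1}$, $B\psi_{\boldsymbol\sigma}\in C^{r+1/2}$ and $B^2\psi_{\boldsymbol\sigma}\in C^r$, with finite norms on all of $\mathbb R^d$. In particular, $\psi_{\boldsymbol\sigma}$ is of order $r$.

3) If $r>\sigma_l$, then $L\psi=g_{\boldsymbol\sigma}$ has no solution of order $r$ on $U_l$.

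4) If $\boldsymbol\sigma$ and $\boldsymbol\sigma'$ differ in finitely many places, then $g_{\boldsymbol\sigma}-g_{\boldsymbol\sigma'}$ is real-analytic.

The proof is postponed to Section 7.

### 2.3 The vector fields of the system

Write $s=s_1+is_2$, and similarly for $p$ and $v$. For $c\in\mathbb C$, let $c\cdot\partial_s=(\operatorname{Re}c)\partial_{s_1}+(\operatorname{Im}c)\partial_{s_2}$. Then $\Sigma_g$ reads $\dot z=X_g+uY+v_1P_1+v_2P_2$, where
$$X_g=V+(p+g)\cdot\partial_s,\qquad Y=B+(ip)\cdot\partial_s,\qquad P_j=\partial_{p_j}.\tag{2.5}$$

**Lemma 2.2.** A continuous function annihilated by $Y,P_1,P_2$ is locally independent of $x_d$, $s$ and $p$.

*Proof.* It is also annihilated by $[P_1,Y]=\partial_{s_2}$ and $[P_2,Y]=-\partial_{s_1}$, and hence by $B$. ∎

## 3 Equivalence and solvability

The next theorem links the equivalence problem with the operator $L$. In its second part, the equivalence is not assumed to have any special form.

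**Theorem 3.1.** Let $g$ and $g'$ be smooth.

1) Let $k\in\{0,1,\dots,\infty\}$. If $L\psi=g'-g$ has a solution of order $k$ on $U$, then $\Sigma_g$ and $\Sigma_{g'}$ are $C^k$ equivalent with $W=W'=\{x\in U\}$. The equivalence is analytic if $\psi$ is.

2) Let $k\in\{1,2,\dots,\infty\}$ and $0\le r\le k$. Suppose that $F:W\to W'$ is a $C^k$ equivalence from $\Sigma_g$ to $\Sigma_{g'}$, and that $L\psi=g$ has a solution of order $r$ on $\mathbb R^d$. Then $L\psi'=g'$ has a solution of order $r$ on some nonempty open set. If $F$ is global, it has one on $\mathbb R^d$.

*Proof.* For 1), put $\omega=-iB\psi$ and
$$F(x,s,p,u,v)=\big(x,\ s+\psi,\ p+\omega,\ u,\ v+V\omega+uB\omega\big).$$
This map is $C^k$, and its inverse is obtained by changing the sign of $\psi$. By (2.2),
$$(V+uB)\psi=(1+iu)\omega+g'-g.$$
Lemma 2.1 now shows that $F$ and $F^{-1}$ preserve trajectories.

We prove 2) in three steps. Write $F=(x',s',p',u',v')$.

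*Step 1. The map $F$ induces a map of $(x,u)$.* For $j<d$, the derivative of $x_j'$ along trajectories is $x'_{j+1}$, which does not depend on the control. Hence $Y,P_1,P_2$ annihilate $x'_j$. By Lemma 2.2, $x_j'$ depends locally only on $x_1,\dots,x_{d-1}$. Consequently $x_d'=Vx'_{d-1}$ depends only on $x$, and $u'=(V+uB)x_d'$ depends only on $(x,u)$.

The matrix $DF$ is invertible and block triangular. Therefore $x\mapsto x'$ and $(x,u)\mapsto(x',u')$ are local $C^k$ diffeomorphisms, and they form an equivalence of the system $\dot x=V+uB$ with itself. If $F$ is global, the same argument applied to $F^{-1}$ shows that they are global diffeomorphisms.

*Step 2. An invariant graph meeting $W$.* Consider the graph
$$\Gamma=\{(x,\ \psi(x),\ \omega(x),\ u,\ (V+uB)\omega(x))\},$$
which is of class $C^r$. We may assume that it meets $W$. Indeed, $\zeta=x_{d-1}+ix_d^2/2$ satisfies $L\zeta=0$, so we may add to $\psi$ any complex polynomial $Q(\zeta)$. This adds
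$$Q(\zeta),\qquad x_dQ'(\zeta),\qquad uQ'(\zeta)+(1+iu)x_d^2Q''(\zeta)\tag{3.1}$$
to the $s$, $p$ and $v$ components of $\Gamma$. At a point with $x_d\ne0$, these three numbers can be prescribed arbitrarily.

By (2.2) and Lemma 2.1, the lift to $\Gamma$ of any trajectory of $\dot x=V+uB$ is a trajectory of $\Sigma_g$.

*Step 3. The image of the graph.* By Step 1, $F(\Gamma\cap W)$ contains a graph
$$s'=\psi'(x'),\qquad p'=\omega'(x'),\qquad v'=\nu'(x',u')$$
over a product $U'\times I$, with $U'$ open and $I$ an open interval. The three functions are $C^r$, because $k\ge\max(1,r)$. If $F$ is global, we can take $U'=\mathbb R^d$.

Take a trajectory $x'(t)$ in $U'$ with constant control $u'\in I$. Pull it back by the diffeomorphism of Step 1, lift it to $\Gamma$, and apply $F$. The result is a trajectory of $\Sigma_{g'}$. By Lemma 2.1,
$$(V+u'B)\psi'=(1+iu')\omega'+g',\qquad (V+u'B)\omega'=\nu'(\cdot,u')\qquad(u'\in I).$$
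Using two values of $u'$, we find that $\psi',\omega',g'$ satisfy (2.2) and that $V\omega',B\omega'\in C^r$. So $\psi'$ is a solution of order $r$. ∎

## 4 Topological and differential classifications

We can now prove the main result.

**Theorem 4.1.** Let $d\ge4$, and let $(M_N)$ satisfy (2.4). All functions below can be chosen so that $\sup|\partial^\alpha g|\le M_{|\alpha|}$ for every $\alpha$.

1) There are smooth functions $g_\sigma$, $\sigma\in[0,\infty]$, with $g_\infty=0$, that have the following property. For $0\le\sigma<\tau\le\infty$ and every integer $k\ge0$, the completely controllable systems $\Sigma_{g_\sigma}$ and $\Sigma_{g_\tau}$ are globally $C^k$ equivalent if $k\le\sigma$, and nowhere $C^k$ equivalent if $k>\sigma$.

2) There is a smooth $g$ such that $\Sigma_g$ and $\Sigma_0$ are nowhere $C^\infty$ equivalent, although for every finite $k$ each point of $\mathbb R^d$ has a neighbourhood $U$ such that they are $C^k$ equivalent on $\{x\in U\}$.

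In particular, for every $k\ge0$ the global $C^k$ class of the bilinear system $\Sigma_0$ contains a continuum of systems that are pairwise nowhere $C^{k+1}$ equivalent.

*Proof.* For 1), let $\psi_\sigma$ and $g_\sigma$ be given by Proposition 2.1 for the constant sequence $\sigma_l=\sigma$, with $\psi_\infty=0$.

If $k\le\sigma$, then $\psi_\tau-\psi_\sigma$ is of order $k$ on $\mathbb R^d$. Part 1) of Theorem 3.1 gives a global $C^k$ equivalence.

Let $k>\sigma$, so that $k\ge1$, and put $r=\min(k,\tau)>\sigma$. The function $\psi_\tau$ is of order $r$. If there were a $C^k$ equivalence between any two open sets, part 2) of Theorem 3.1 would give a solution of $L\psi=g_\sigma$ of order $r$ on some ball $U_l$. This contradicts part 3) of Proposition 2.1. The last assertion of the theorem follows by taking $\sigma\in[k,k+1)$.

For 2), take $\sigma_l=l$ and $g=g_{\boldsymbol\sigma}$. The equation $L\psi=g$ has no smooth solution on any $U_l$. By Theorem 3.1, $\Sigma_g$ is nowhere $C^\infty$ equivalent to $\Sigma_0$.

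Given $k$, obtain $\boldsymbol\sigma'$ from $\boldsymbol\sigma$ by replacing the first $k$ entries with $\infty$. Then $\psi_{\boldsymbol\sigma'}$ is of order $k$, and $g-g_{\boldsymbol\sigma'}$ is analytic. The hyperplanes $x_d=\text{const}$ are noncharacteristic for $L$. So the Cauchy–Kovalevskaya theorem gives, near any point, an analytic solution of $Lh=g-g_{\boldsymbol\sigma'}$. Now apply part 1) of Theorem 3.1 to $\psi_{\boldsymbol\sigma'}+h$. ∎

**Remark 4.1.** We may take $M_N=\varepsilon\,N!\,(\log(N+2))^N$ with any $\varepsilon>0$. The perturbations are then arbitrarily small in $C^\infty$, and they lie in a quasi-analytic class.

**Remark 4.2.** Theorem 4.1 extends to every $m\ge3$ and $n\ge m+5$. Take $d=n-m-1$, and append to (1.2) the equation $\dot y=e$, with state $y\in\mathbb R^{m-3}$ and control $e\in\mathbb R^{m-3}$. Only part 2) of Theorem 3.1 needs comment. In Step 1, the functions $x_j'$ with $j<d$ are also annihilated by the new control fields. In Step 2, extend $\Gamma$ by $y=c_0+c_1x_{d-1}$ and $e=c_1x_d$, choosing the vectors $c_0,c_1$ so that $\Gamma$ meets $W$. In Step 3, ignore the new components of the image.

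## 5 Real-analytic systems

Condition (2.4) allows derivative bounds arbitrarily close to the analytic ones. For analytic systems the conclusion is reversed, and this is so even for systems not given in the form (1.2).

**Theorem 5.1.** Let $F:W\to W'$ be a topological equivalence from $\Sigma_0$ to a real-analytic system $\dot z'=f(z',w)$ with $d+4$ states and three inputs. Then every point of a dense open subset of $W'$ has a neighbourhood on which this system is analytically equivalent to an open piece of $\Sigma_0$.

*Proof.* The hypothesis passes to open subsets of $W'$, so it suffices to find one such neighbourhood. We shrink the open sets whenever necessary. In particular, we assume that $x_2\ne0$ and that all the analytic maps and distributions below have constant rank.

Identify the two state spaces by $H$. The word *analytic* refers to the coordinates $z'$, whereas $V,B,X_0,Y,P_j$ act in the coordinates $(x,s,p)$. We call two maps *related* if each is a continuous function of the other. Related open maps into Euclidean spaces have the same number of components, by invariance of domain.

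If $y$ is an analytic function of the state, then $\dot y=dy\cdot f$ is analytic in $(z',w)$. Applying Lemma 2.1 to the constant controls of $\Sigma_0$ gives
$$\dot y=X_0y+u\,Yy+v_1P_1y+v_2P_2y.\tag{5.1}$$
All four coefficients are continuous, since $(u,v)$ ranges over an open set.

*Step 1. The system is control-affine.* The matrix $\partial f/\partial w$ has rank three. Otherwise two different analytic feedbacks would produce the same state curve, whereas in $\Sigma_0$ the state curve determines the control. By (5.1), the image of $f(z',\cdot)$ lies in an affine space of dimension at most three. After an analytic change of control we therefore have $f=f_0+w_1f_1+w_2f_2+w_3f_3$.

Let $y$ be a full set of independent first integrals of the involutive closure of $f_1,f_2,f_3$. Since $\dot y$ does not depend on the control, (5.1) and Lemma 2.2 show that $y$ depends only on $x_1,\dots,x_{d-1}$. Conversely, for $j<d$ the derivative of $x_j$ along $f(\cdot,w)$ is $x_{j+1}$ for every $w$. So $x_j$ is annihilated by $f_1,f_2,f_3$ and by their brackets. Thus $y$ is related to $(x_1,\dots,x_{d-1})$.

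*Step 2. The chain of integrators.* Suppose that an analytic submersion $y$ is related to $(x_1,\dots,x_j)$, where $2\le j<d$. Then
$$\dot y=(x_2\partial_1+\dots+x_j\partial_{j-1})y+x_{j+1}\partial_jy .$$
Hence $\partial_jy$ is continuous. We may assume that it is nonzero, since $y$ is injective in $x_j$. On each fibre of $y$, the analytic map $\dot y$ runs through a segment with direction $\partial_jy$.

Differentiate $\dot y$ in a suitable direction along the fibres, and restrict to an analytic section of $y$. This gives a nonvanishing analytic vector field on the $y$-space that is parallel to $\partial_jy$. Its integral curves are the images of the $x_j$-lines. So its first integrals are related to $(x_1,\dots,x_{j-1})$.

By induction there is an analytic function $y_1=h(x_1)$, with $h$ a homeomorphism. Put $y_{j+1}=\dot y_j$ for $j<d$. Since $x_2\ne0$, repeated use of (5.1) shows that $h\in C^d$ and $y_{j+1}=V^jh$. These are analytic functions of the state. We may assume that $h'\neq0$. Then the triangular map $x\mapsto y=(y_1,\dots,y_d)$ is a local homeomorphism, and
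$$\dot y_d=h'(x_1)\,u+r(x)$$
with $r$ continuous. Being an open analytic map, $y$ may be assumed to be a submersion. After an analytic affine feedback, $w_1=\dot y_d$.

*Step 3. The complex variable.* At a given state, $w_1$ and $u$ determine each other. Hence $\dot x$ and $\dot s$ do not depend on $w_2,w_3$, and so $f_2,f_3$ annihilate $x$ and $s$. Conversely, by (5.1), an analytic function annihilated by $f_2,f_3$ is independent of $p$. The first integrals of the involutive closure of $f_2,f_3$ are thus related to $(x,s)$. We may take them in the form $(y,S)$, with $S=S(x,s)\in\mathbb R^2$.

Write $\dot S=\alpha+w_1\beta$, with $\alpha,\beta$ analytic functions of the state. By (5.1),
$$\alpha+r\beta=VS+S_s(p),\qquad h'\beta=BS+S_s(ip),\tag{5.2}$$
where $S_s$ is the real differential in $s$. As $p$ ranges over an open set, $VS$, $BS$ and $S_s$ are continuous. Each $S(x,\cdot)$ is a $C^1$ homeomorphism, so we may assume that $S_s$ is invertible. Put $J=S_s\circ i\circ S_s^{-1}$. Eliminating $p$ from (5.2) gives
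$$\alpha=\gamma-(r+h'J)\beta,\qquad \gamma:=VS+J(BS).\tag{5.3}$$

By (5.2), the analytic map $(y,S,\beta)$ is injective, so we may use it as a chart. In this chart $\alpha$ is analytic, while $\gamma$ and $r+h'J$ depend only on $(y,S)$. By (5.3), both are analytic. The trace-free part of $r+h'J$ has determinant $h'^2$. Hence $h'\circ h^{-1}$ is analytic, and so is $h^{-1}$.

This shows that $x_1$ is itself analytic. We may therefore take $y=x$, $h'=1$ and $r=0$. Then $J$ is an analytic family of complex structures on the $S$-plane. The Cauchy–Kovalevskaya theorem provides isothermal coordinates depending analytically on $x$. Replacing $S$ by such a coordinate, we have $S\in\mathbb C$ and $J=i$.

*Step 4. An analytic equivalence.* Now $S$ is holomorphic in $s$, and (5.3) gives $LS=\gamma(x,S)$. Since $L$ commutes with $\partial/\partial\bar s$, the analytic function $\gamma$ is holomorphic in $S$. Put $P=-i\beta$, and use $(u,\dot P)$ as the control. The system becomes
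$$\dot x=V+uB,\qquad \dot S=(1+iu)P+\gamma(x,S),\qquad \dot P=v'.\tag{5.4}$$

By the Cauchy–Kovalevskaya theorem, the problem $L\Psi=\gamma(x,\Psi)$, with $\Psi=s$ on a hyperplane $x_d=\text{const}$, has a local analytic solution that is holomorphic in the parameter $s$. Along trajectories of $\Sigma_0$,
$$\dot\Psi=(1+iu)(\Psi_sp-iB\Psi)+\gamma(x,\Psi).$$
So $(x,s,p)\mapsto(x,\Psi,\Psi_sp-iB\Psi)$, with $v'$ the time derivative of the last component, is a local analytic equivalence from $\Sigma_0$ to (5.4). ∎

Globally, the topological and differential classifications differ even for analytic systems that are everywhere locally equivalent.

**Example 5.1.** For each integer $k\ge0$ there is a real-analytic $g$ such that $\Sigma_g$ and $\Sigma_0$ are analytically equivalent near every point and globally $C^k$ equivalent, but not globally $C^{k+1}$ equivalent.

*Proof.* In Proposition 2.1 take $\sigma_1=k$, and $\sigma_l=\infty$ for $l\ge2$. Then $g=g_{\boldsymbol\sigma}$ is analytic, so $L\psi=g$ has analytic solutions near every point. It has a global solution of order $k$, and it has no solution of order $k+1$ on $U_1$. Apply Theorem 3.1. ∎

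## 6 Systems without drift

In this section $d=4$, $V=\partial_1+x_3\partial_2+x_4\partial_3$ and $B=\partial_4$. Condition (2.1) holds at every point. Let $\Delta_g$ be the distribution on $\mathbb R^8$ spanned by the fields $X_g,Y,P_1,P_2$ of (2.5), and declare these fields orthonormal.

For every $g$, the first brackets add the directions $\partial_3,\partial_{s_1},\partial_{s_2}$, and the next ones add $\partial_2$. The growth vector is thus $(4,7,8)$ everywhere. For $g=0$, the four fields generate an eight-dimensional stratified Lie algebra of complete vector fields. Hence $\Delta_0$ is the horizontal distribution of a Carnot group of step three.

**Theorem 6.1.** For every integer $k\ge1$ there is a smooth $g$ with the following properties.

1) A $C^k$ diffeomorphism of $\mathbb R^8$ maps $\Delta_0$ to $\Delta_g$ and is bi-Lipschitz for the sub-Riemannian distances.

2) No $C^{k+1}$ diffeomorphism between nonempty open sets maps $\Delta_0$ to $\Delta_g$.

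*Proof.* Let $\psi$ and $g$ be given by Proposition 2.1 with all $\sigma_l=k-\frac12$, and put $\omega=-iB\psi$. Then $H(x,s,p)=(x,s+\psi,p+\omega)$ is a $C^k$ diffeomorphism. By (2.2),
$$H_*X_0=X_g+(V\omega)\cdot\partial_p,\qquad H_*Y=Y+(B\omega)\cdot\partial_p,\qquad H_*P_j=P_j .$$
The functions $B\omega$ and $V\omega$ are bounded, by Proposition 2.1 and (2.3). This proves 1).

Now let $H=(x',s',p')$ be any local $C^{k+1}$ diffeomorphism that maps $\Delta_0$ to $\Delta_g$. It is $C^2$, so it preserves the derived distribution. On both sides this is the kernel of $\theta=dx_2-x_3\,dx_1$. Hence $H$ also preserves the kernel of $d\theta|_{\ker\theta}$, which is spanned by the $x_4$, $s$ and $p$ directions. So $x_1',x_2',x_3'$ depend only on $x_1,x_2,x_3$.

The projection of either distribution to the $(x_1,x_2,x_3)$-space is the line spanned by $(1,x_3,x_4)$. It follows that $x_4'$ depends only on $x$. Thus $x\mapsto x'$ is a local $C^{k+1}$ diffeomorphism that preserves $\operatorname{span}(V,B)$.

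Here again $L\zeta=0$ for $\zeta=x_3+ix_4^2/2$. As in (3.1), choose a polynomial $Q$ such that the graph $\Gamma=\{s=Q(\zeta),\ p=x_4Q'(\zeta)\}$ meets the domain of $H$. By (2.2), the tangent vectors of $\Gamma$ lying over $\operatorname{span}(V,B)$ belong to $\Delta_0$.

The image of $\Gamma$ is locally a $C^{k+1}$ graph $s'=\psi'(x')$, $p'=\omega'(x')$, with the same property for $\Delta_g$. This means that $\psi',\omega',g$ satisfy (2.2). So $\psi'$ is a solution of order $k>k-\frac12$, contrary to Proposition 2.1. ∎

## 7 Proof of Proposition 2.1

In any given ball we construct a linear test that is exponentially small on all solutions of $Lh=0$. We then construct wave packets that the test detects, although they solve $Lh=0$ up to an exponentially small error. A lacunary sum of these packets has a smooth image under $L$, and no homogeneous solution can cancel its singularities.

Let $\varphi_t$ be the flow of $V$, so that $D\varphi_t=e^{tA}$. The dot product is extended bilinearly to $\mathbb C^d$. Given an open set $U$, a point $x^0\in U$, a vector $\xi\in\mathbb R^d\setminus\{0\}$, a number $\kappa>0$ and a function $\chi\in C_c^\infty(U)$ equal to $1$ near $x^0$, put
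$$E_\lambda(y)=\exp(-i\lambda\,\xi\cdot y-\kappa\lambda\,y\cdot y),\qquad T_\lambda f=\lambda^{d/2}\int \chi(y)f(y)E_\lambda(y-x^0)\,dy .$$
Throughout, $\lambda\ge1$, and constants do not depend on $\lambda$.

**Lemma 7.1.** We have $|T_\lambda f|\le C\sup|\chi f|$. If $f\in C^r(U)$ with $r$ finite, then $T_\lambda f=O(\lambda^{-r})$.

*Proof.* The first bound is immediate. For the second, use a smooth Fourier cutoff to write $\chi f=f_1+f_2$. Here $\widehat{f_1}$ is uniformly bounded and supported in $\{|\eta|\le\lambda|\xi|/2\}$, and $\sup|f_2|=O(\lambda^{-r})$. The contribution of $f_2$ is $O(\lambda^{-r})$. That of $f_1$ is exponentially small, because
$$\lambda^{d/2}\int e^{i\eta\cdot y}E_\lambda(y)\,dy=(\pi/\kappa)^{d/2}\exp\Big(-\frac{|\eta-\lambda\xi|^2}{4\kappa\lambda}\Big).\qquad∎$$

**Lemma 7.2.** For every nonempty open set $U$, the data $x^0,\xi,\kappa,\chi$ can be chosen so that
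$$\xi\cdot B=\xi\cdot V(x^0)=0,\qquad \delta:=\xi\cdot AB>0,\tag{7.1}$$
and so that, for some $c>0$, every continuous solution of $Lh=0$ on $U$ satisfies $T_\lambda(Zh)=O(e^{-c\lambda})$.

*Proof. Step 1. Choice of the data.* Choose $x^0\in U$ at which the vectors in (2.1) are independent. Choose $\chi\in C_c^\infty(U)$ equal to $1$ on a ball $|y-x^0|\le\rho$. For small $\delta>0$, choose $\xi$ satisfying (7.1) and $\xi\cdot A^2B=1$, in such a way that $\xi$ stays bounded as $\delta\to0$. Put
$$b(t)=e^{-tA}B,\qquad \Phi(t)=\int_0^tb(\tau)\,d\tau,\qquad t_*=6\delta,\qquad\kappa=\delta/4 .$$
For $0\le t\le t_*$ and small $\delta$,
$$\xi\cdot\Phi(t)=-\frac{\delta t^2}2+\frac{t^3}6+O(\delta^4),\qquad|\Phi(t)|\le7\delta .$$
Let $q(t)=\xi\cdot\Phi(t)-\kappa|\Phi(t)|^2$. Then $q=O(\delta^3)$ on $[0,t_*]$, and
$$q(t_*)\ge\Big(18-\frac{49}4\Big)\delta^3+O(\delta^4).$$
Fix $\delta$ so small that $\varphi_t(\operatorname{supp}\chi)\subset U$ for $0\le t\le t_*$ and
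$$q(t_*)>0,\qquad q(t)+\kappa\rho^2>0\quad(0\le t\le t_*).\tag{7.2}$$

*Step 2. Deformation.* The operator $\partial_t+i\,b(t)\cdot\partial_y$ annihilates $h(\varphi_t(y))$, because $Lh=0$ and $e^{tA}b(t)=B$. It also annihilates $y-i\Phi(t)$. Since $ZE_\lambda$ is an entire function, it annihilates
$$K(t,y)=(ZE_\lambda)\big(y-x^0-i\Phi(t)\big).$$
Therefore the continuous function $I(t)=\int\chi(y)\,h(\varphi_t(y))\,K(t,y)\,dy$ satisfies
$$I'(t)=i\int\big(b(t)\cdot\nabla\chi(y)\big)\,h(\varphi_t(y))\,K(t,y)\,dy .$$
This holds in the sense of distributions, and hence classically, since the right side is continuous.

For $y\in\operatorname{supp}\chi$ and $0\le t\le t_*$ we have
$$|K(t,y)|\le C\lambda\exp\big(-\lambda\,[\,q(t)+\kappa|y-x^0|^2\,]\big).$$
By the first inequality in (7.2), $I(t_*)$ is exponentially small. By the second, $I'(t)$ is exponentially small uniformly in $t$, because $|y-x^0|\ge\rho$ on the support of $\nabla\chi$. Hence $I(0)$ is exponentially small. Finally,
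$$T_\lambda(Zh)=-\lambda^{d/2}\Big(I(0)+\int(Z\chi)(y)\,h(y)\,E_\lambda(y-x^0)\,dy\Big),$$
and the last integral is $O(e^{-\kappa\rho^2\lambda})$. ∎

Let $\|\cdot\|_r$ denote the $C^r$ norm on all of $\mathbb R^d$.

**Lemma 7.3.** For the data of Lemma 7.2, there are smooth functions $\Psi_\lambda$ on $\mathbb R^d$ and positive constants $c,C,C_R$ such that
$$\sup|\partial^\alpha L\Psi_\lambda|\le C^{|\alpha|+1}\,|\alpha|!\;e^{-c\lambda}\qquad\text{for all }\alpha,\tag{7.3}$$
$$\|B^a\Psi_\lambda\|_r\le C_R\,\lambda^{r+a/2}\qquad(a=0,1,2,\quad 0\le r\le R<\infty),\tag{7.4}$$
$$\lim_{\lambda\to\infty}\lambda^{-1}T_\lambda(Z\Psi_\lambda)\ \text{ exists and is nonzero}.\tag{7.5}$$

*Proof.* Put $\beta(t)=\int_0^t\xi\cdot e^{\tau A}B\,d\tau$. By (7.1), $\beta(t)=\delta t^2/2+O(t^3)$. Fix $t_0>0$ such that $\beta(t)\ge\delta t^2/4$ for $|t|\le t_0$. Define
$$\Psi_\lambda(x)=\lambda^{1/2}\int_{-t_0}^{t_0}e_\lambda(t,x)\,dt,\qquad e_\lambda(t,x)=\exp\big(i\lambda\,\xi\cdot(\varphi_t(x)-x^0)-\lambda\beta(t)\big).$$

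We have $Be_\lambda=i\lambda\beta'(t)e_\lambda$ and $V(\xi\cdot\varphi_t)=\partial_t(\xi\cdot\varphi_t)$. Hence $Le_\lambda=\partial_te_\lambda$, and
$$L\Psi_\lambda=\lambda^{1/2}\big(e_\lambda(t_0,\cdot)-e_\lambda(-t_0,\cdot)\big).$$
Since $\varphi_t$ is affine, this is a sum of two plane waves. Their frequencies are $O(\lambda)$, and their amplitudes are at most $\lambda^{1/2}e^{-\lambda\delta t_0^2/4}$. The inequality $\lambda^N\le N!\,\varepsilon^{-N}e^{\varepsilon\lambda}$, with $\varepsilon$ small, gives (7.3).

Each derivative in $x$ multiplies $e_\lambda$ by a function of $t$ that is $O(\lambda)$. For the derivative $B$, this function is $O(\lambda|t|)$. Thus
$$|\partial^\alpha B^a\Psi_\lambda|\le C_\alpha\lambda^{|\alpha|+1/2}\int(\lambda|t|)^ae^{-\lambda\delta t^2/4}\,dt\le C'_\alpha\lambda^{|\alpha|+a/2}.$$
This is (7.4) for integer $r$, and interpolation gives the other values.

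Since $Ze_\lambda=i\lambda\beta''(t)e_\lambda$, the quantity in (7.5) equals
$$i\lambda^{(d+1)/2}\int\!\!\int_{-t_0}^{t_0}\chi(y)\beta''(t)\exp\big(i\lambda\,\xi\cdot(\varphi_t(y)-y)-\lambda\beta(t)-\kappa\lambda|y-x^0|^2\big)\,dt\,dy .$$
Substitute $t=\lambda^{-1/2}\tau$ and $y=x^0+\lambda^{-1/2}z$. Because $\xi\cdot V(x^0)=0$,
$$\lambda\,\xi\cdot(\varphi_t(y)-y)\longrightarrow\tau\,\xi\cdot Az+\frac{\mu\tau^2}2,\qquad\mu=\xi\cdot AV(x^0).$$
The new integrand is bounded by $Ce^{-\delta\tau^2/4-\kappa|z|^2}$. By dominated convergence and integration in $z$, the limit is
$$i\delta\Big(\frac\pi\kappa\Big)^{d/2}\int_{\mathbb R}\exp\Big(-\tau^2\Big[\frac\delta2+\frac{|A^{\top}\xi|^2}{4\kappa}-\frac{i\mu}2\Big]\Big)\,d\tau .$$
The bracket has positive real part, so this Gaussian integral is nonzero. ∎

*Proof of Proposition 2.1. Step 1. Choice of the frequencies.* Fix the data of Lemmas 7.2 and 7.3 for each ball $U_l$. Choose a sequence $l(1),l(2),\dots$ in which every positive integer occurs infinitely often. Let $\psi_j$ and $T_j$ denote the function $\Psi_{\lambda_j}$ and the functional $T_{\lambda_j}$ attached to $U_{l(j)}$.

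We choose $\lambda_j\ge j+2$ successively, so large that
$$\sup|\partial^\alpha L\psi_j|\le2^{-j}M_{|\alpha|}\qquad\text{for all }\alpha,\tag{7.6}$$
$$\|B^a\psi_j\|_r\le2^{-j}\lambda_j^{r+a/2}\log\lambda_j\qquad(a=0,1,2,\quad 0\le r\le j),\tag{7.7}$$
$$\sum_{\nu<j}|T_j(Z\psi_\nu)|\le\lambda_j^{-j},\tag{7.8}$$
$$|T_\nu(Z\psi_j)|\le2^{-j}\lambda_\nu^{-\nu}\,\lambda_j\log\lambda_j\qquad(\nu<j).\tag{7.9}$$

Each condition holds for all large $\lambda_j$. Condition (7.6) follows from (7.3), since $\sup_N C^NN!/M_N<\infty$ by (2.4). Condition (7.7) follows from (7.4). Condition (7.8) follows from Lemma 7.1, as the earlier $\psi_\nu$ are smooth. Condition (7.9) follows from Lemma 7.1 and the bound $\sup|Z\Psi_\lambda|=O(\lambda)$.

*Step 2. The series.* Given $\boldsymbol\sigma$, put
$$a_j=\frac{\lambda_j^{-\sigma_{l(j)}-1}}{\log\lambda_j},\qquad\psi_{\boldsymbol\sigma}=\sum_ja_j\psi_j,\qquad g_{\boldsymbol\sigma}=\sum_ja_jL\psi_j,$$
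with $a_j=0$ if $\sigma_{l(j)}=\infty$. Note that $0\le a_j\le(\lambda_j\log\lambda_j)^{-1}\le1$.

Assertion 1) follows from (7.6). If $r\le\sigma_l$ for all $l$, then for $j\ge r+1$ condition (7.7) gives
$$a_j\|\psi_j\|_{r+1},\quad a_j\|B\psi_j\|_{r+1/2},\quad a_j\|B^2\psi_j\|_r\ \le\ 2^{-j}.$$
This proves 2). The case $r=0$ always applies, so the series for $\psi_{\boldsymbol\sigma}$ converges in $C^1$ and $L\psi_{\boldsymbol\sigma}=g_{\boldsymbol\sigma}$.

For fixed $l$, the constants in (7.3) are fixed, and $\sum_je^{-c\lambda_j}<\infty$. So any series in the functions $L\psi_j$ with $l(j)=l$ and bounded coefficients is real-analytic. This proves 4).

*Step 3. There is no better solution.* Suppose that $\psi$ is a solution of order $r>\sigma_l$ on $U_l$. We may assume that $r$ is finite. The difference $h=\psi-\psi_{\boldsymbol\sigma}$ is a continuous solution of $Lh=0$ on $U_l$. Let $j\to\infty$ through the indices with $l(j)=l$. By Lemmas 7.1 and 7.2,
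$$T_j(Z\psi_{\boldsymbol\sigma})=T_j(Z\psi)-T_j(Zh)=O(\lambda_j^{-r}).$$

On the other hand, (7.8) and (7.9) give $\sum_{\nu\ne j}a_\nu|T_j(Z\psi_\nu)|\le2\lambda_j^{-j}$. Together with (7.5), this yields a constant $c_l>0$ such that
$$|T_j(Z\psi_{\boldsymbol\sigma})|\ge c_l\,\frac{\lambda_j^{-\sigma_l}}{\log\lambda_j}-2\lambda_j^{-j}$$
for all large $j$ with $l(j)=l$. Since $r>\sigma_l$, the two estimates are incompatible. This proves 3). ∎
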